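# Cut-off equilibria in timing games with many players and many types

Claude

*Autonomous unpublished manuscript*

## Introduction

Firms that try out the same technology seldom see each other's accounts, but they do see who gives up. Each firm must then weigh its own results against the persistence of its rivals, knowing that this persistence partly reflects its own.

Rosenberg, Solan and Vieille (2004, 2007), henceforth RSV, model this situation as a one-arm bandit game with private payoffs and public, irreversible exits. The machines share a type, which is high or low. RSV prove that all equilibria are in cut-off strategies: a player leaves when her *private* belief falls below a level determined by the public history. For two players, they also prove that these levels are non-increasing as long as nobody leaves. Their structure theorem is confined to two types, and their monotonicity proof to two players. They leave open whether the equilibrium in which all players enter is unique (RSV 2004, Remark 5.8).

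This paper addresses these three points.

First, the cut-off theorem does not need two types. It holds for an arbitrary joint distribution of real-valued, player-specific types, provided that payoffs come from one-parameter exponential families and that the profitable types are the high ones.

Second, we determine what becomes of monotonicity in the game of RSV with any number of players. In every equilibrium, cut-offs decrease strictly between one exit and the next, except possibly within a single window of stages. The length of this window is bounded explicitly in terms of the payoff distributions alone. There is no window if payoffs are sufficiently informative or players sufficiently impatient, and none before the first exit if players are sufficiently patient. The window cannot be removed in general: for every number of players above two, we construct symmetric equilibria whose cut-off rises arbitrarily many times while nobody leaves. The number of rises matches our bound up to a logarithmic factor.

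Third, the uniqueness question has a negative answer. Two-player games may have arbitrarily many symmetric equilibria in which both players enter. Uniqueness does hold when the discount factor is small relative to the smoothness of the likelihood ratio, and for two players our condition is sharp up to a constant.

The closest later work uses more special information structures. Murto and Välimäki (2011) and Rosenberg, Salomon and Vieille (2013) characterize equilibria of exit games in which private news is conclusive. Narayanan (2022) and Renault, Solan and Vieille (2026) also study experimentation with conclusive private news. Here the private beliefs of the active players have a continuous distribution, which evolves endogenously.

In a second group of papers, private information arrives only once. It includes Chamley and Gale (1994), and Murto and Välimäki (2013), who allow for many states. Chamley (2004) obtains multiple equilibria because the informativeness of decisions depends on the cut-off being used. The same complementarity drives our two-player example. Hann-Caruthers, Pan and Tamuz (2024) obtain threshold strategies on networks. They show that inaction by one's neighbors never triggers a move on a tree, but may do so on other networks. Our cut-offs rise although everybody observes everybody.

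Section 1 sets up the model and Section 2 states the results. Section 3 describes informally why cut-offs may rise. Section 4 studies beliefs, and Sections 5 to 7 contain the proofs. The construction of rising cut-offs is in the appendix.

## 1 The model

### 1.1 Rules and assumptions

There are $N$ players. At each stage $n=0,1,\dots$, the active players simultaneously choose whether to stay in or to drop out for good. If player $i$ stays in, she receives a payoff $X_n^i$, which only she observes. After dropping out she receives zero. Decisions become public at the end of the stage. The discount factor is $\delta\in(0,1)$.

In the **general model**, the vector of types $\Theta=(\Theta^1,\dots,\Theta^N)$ has an arbitrary law on $\mathbf R^N$. Given $\Theta=\theta$, payoffs are independent, and $X_n^i$ has density $\exp(\theta^iT^i(x)-\psi^i(\theta^i))$ with respect to a $\sigma$-finite measure $\nu^i$. Its mean is denoted $\mu^i(\theta^i)$. We assume:

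- **G1.** $\mathbf E|X_0^i|<\infty$, and $T^i(X_0^i)$ has no atom.
- **G2.** For some $\theta_*^i$, one has $\mu^i(\Theta^i)>0$ on $\{\Theta^i>\theta_*^i\}$ and $\mu^i(\Theta^i)<0$ on $\{\Theta^i\le\theta_*^i\}$. Both events have positive probability.

The **two-type model** is the game of RSV. There is a common type $\Theta\in\{H,L\}$, with $p_0=\mathbf P(\Theta=H)\in(0,1)$. Given $\theta$, payoffs are i.i.d. with density $f_\theta$. Their assumptions are:

- **A1.** Payoffs have finite variance.
- **A2.** $\mathbf E_H X_0^i>0>\mathbf E_L X_0^i$.
- **A3.** The densities $f_H,f_L$ are continuous and define equivalent laws.
- **A4.** The likelihood ratio $Z=f_H(X_0^i)/f_L(X_0^i)$ has a density, and its support has infimum $0$ and supremum $+\infty$.

This is the special case $\Theta^i=1_{\{\Theta=H\}}$, $T^i=\ln(f_H/f_L)$ of the general model.

### 1.2 Strategies

A *history* $h$ at stage $n$ records who dropped out before stage $n$, and when. The *private belief* of player $i$ is
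$$p_n^i=\mathbf P(\Theta^i>\theta_*^i\mid X_0^i,\dots,X_{n-1}^i).$$
She uses a *cut-off strategy* if, at each history $h$ of a stage $n\ge1$, she drops out if and only if $p_n^i\le\pi^i(h)$, for some numbers $\pi^i(h)$.

Equilibrium means Nash equilibrium, with mixed strategies allowed. Profiles that almost surely induce the same play are identified. At stage 0 there is no private information, and a player may be indifferent about entering. An *equilibrium with entry* is one in which all players stay in at stage 0. When discussing such equilibria we consider only histories in which all players entered.

### 1.3 Continuation payoffs

Fix the strategies of the opponents of player $i$. Let $\mathbf h_n$ be the history that arises at stage $n$ if she never drops out. Given $\Theta$, the process $(\mathbf h_n)$ is independent of her payoffs.

A *rule* at a history $h$ of stage $n$ is a random number $\sigma\in\{1,2,\dots,\infty\}$ of further stages to be played, such that $\{\sigma>k\}$ is determined by $X_n^i,\dots,X_{n+k-1}^i$ and $\mathbf h_{n+k}$. Its discounted duration is
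$$D_\theta(\sigma)=\sum_{k\ge0}\delta^k\,\mathbf P_\theta(\sigma>k\mid \mathbf h_n=h)\in\Big[1,\frac1{1-\delta}\Big].$$
Given $\theta$, the payoff $X^i_{n+k}$ is independent of $\{\sigma>k\}$. Hence $\sigma$ yields $\mu^i(\theta^i)D_\theta(\sigma)$.

## 2 Main results

### 2.1 General results

**Theorem 2.1 (structure).** *In the general model, fix arbitrary strategies for the opponents of player $i$. There is a cut-off strategy with which every best reply of player $i$ coincides almost surely, once she has entered. In particular, all equilibria are in cut-off strategies.*

The theorem covers, for instance, Gaussian payoffs with a known variance and an unknown mean that has any integrable prior density charging both signs. The players' means may be equal or correlated in any way.

### 2.2 Qualitative results

The remaining results concern the two-type model. We will see that in an equilibrium with entry, every history has positive probability, and each active player is indifferent at exactly one private belief. We take this belief as her cut-off.

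Let $h$ be a history of a stage $n\ge1$ with at least two active players, and let $h^+$ be its successor when nobody drops out. Call $h$ **regular** if every active player $i$ satisfies
$$\pi^i(h^+)<\pi^i(h)\qquad\text{and}\qquad \pi^i(h^+)<\pi^i(h')$$
for every other successor $h'$ at which she is active. Set
$$v=\tfrac12\int|f_H-f_L|,\qquad \rho=\int\sqrt{f_Hf_L},\qquad x_0=\frac{p_0\,\mathbf E_HX_0^i}{(1-p_0)\,|\mathbf E_LX_0^i|}.$$
Both $v$ and $\rho$ lie in $(0,1)$.

**Theorem 2.2 (decreasing cut-offs).** *Let $N\ge2$. Every equilibrium with entry, symmetric or not, has the following properties.*

- **Q1.** *For every $h$, the irregular terms of the sequence $h,h^+,h^{++},\dots$ lie within $\lceil\tau\rceil$ consecutive stages, where*
$$\tau=\frac{2\ln(1-\delta\rho)}{\ln\rho}\le\frac{2}{1-\rho}\ln\frac1{1-\rho}.$$
- **Q2.** *Histories with exactly two active players are regular. If $\delta\rho\le v$, so are all histories with at least two active players.*
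- **Q3.** *If $x_0\ge(1-\delta)/(1-\delta\rho)^2$, all histories without exit are regular.*

The first part of **Q2** contains the monotonicity result of RSV. The second part applies to all $N$, $\delta$ and $p_0$ when $\rho\le v$. This is the case for Gaussian payoffs with a common variance and means at least two standard deviations apart, since then $\rho<0.61$ and $v>0.68$. For any given distributions and prior, the condition in **Q3** holds when $\delta$ is close enough to one.

**Theorem 2.3 (rising cut-offs).** *For every $N\ge3$ there is $\kappa>0$ with the following property. For every $J\ge1$, some $N$-player two-type game has a symmetric equilibrium with entry in which $\pi(h^+)>\pi(h)$ at $J$ distinct histories without exit. Moreover, $J\ge\kappa/(1-\rho)$ in this game.*

Thus the monotonicity result of RSV fails for every $N\ge3$, and the bound in **Q1** is optimal up to its logarithmic factor and a constant depending on $N$.

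### 2.3 The number of equilibria

Call the game *$K$-smooth* if, under each type, $\ln Z$ has a positive density whose logarithm is $K$-Lipschitz. Let $\pi^*$ be the optimal cut-off of a lone player.

**Theorem 2.4 (uniqueness and multiplicity).**

- **U1.** *A $K$-smooth game with $N\ge2$ and $28(N-1)K\delta<1$ has at most one equilibrium with entry. It has exactly one if $p_0\ge\pi^*$.*
- **U2.** *For every $J\ge1$ there is $B$ such that, for all small $\delta$, some $(1+B/\delta)$-smooth two-player game with $p_0=\pi^*$ has more than $J$ symmetric equilibria with entry.*

The prior $p_0=\pi^*$ is the one for which RSV raise the question.

## 3 An example

This section is informal. Take three players and short stages. Most payoffs carry almost no information, but two kinds of events occur. *Breakdowns*, as in Keller and Rady (2015), arrive at rate 1 under $L$ and never under $H$. *Warnings* arrive at rate 4 under $L$ and slightly less often under $H$. The discount rate is 1.

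Measure beliefs by odds, scaled so that a myopic player is indifferent at 1. A lone player quits at odds of about $1/2$. Two players who leave only after a breakdown are willing to stay down to $1/3$. Between these values, both collective exit and collective persistence are self-enforcing.

Start from odds near $13/27$. During an initial phase, a player leaves after any warning or breakdown. If nobody has left by the end of the phase, everybody leaves. An exit multiplies the odds by about $4/5$, which keeps them above $1/3$. The two remaining players then carry on, and this prospect is what pays for waiting.

On a sparse set of dates, however, an exit leads both remaining players to leave. Waiting is less valuable on such a date than on the one before, so the cut-off goes up.

## 4 Beliefs

Consider the two-type model. Let $Z_n^j$ be the likelihood ratio of $X_{n-1}^j$, and let $\Lambda_n^j=Z_1^j\cdots Z_n^j$. Note that
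$$\mathbf E_LZ=1,\qquad \mathbf E_L(Z-1)^+=v,\qquad\mathbf E_L\sqrt Z=\rho.$$
The private belief is a fixed increasing function of $\Lambda^j_n$. A cut-off strategy therefore drops out at $h$ when $\Lambda_n^j\le r^j(h)$, for some *threshold* $r^j(h)$. In this section we fix a profile with entry whose thresholds lie in $(0,\infty)$.

### 4.1 Public and posterior odds

Let $A_h^j$ be the event that the payoffs of player $j$ lead her to the decisions recorded in $h$. By **A4** it has positive probability. Given the type, the events $A_h^j$ are independent, and $h$ occurs exactly on their intersection. Set
$$\ell^j(h)=\frac{\mathbf P_H(A_h^j)}{\mathbf P_L(A_h^j)},\qquad y(h)=x_0\prod_j\ell^j(h).$$
We call $y(h)$ the *public odds*. The *odds of player $i$* at $h$ are
$$x=x_0\,\Lambda_n^i\prod_{j\ne i}\ell^j(h).\tag{1}$$
By Bayes' rule, these are her posterior odds on $H$, multiplied by $\mathbf E_HX_0^i/|\mathbf E_LX_0^i|$.

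### 4.2 What one decision reveals

**Lemma 4.1.** *Let $j$ be active at $h$, and put $t=r^j(h)/\ell^j(h)$. Her decision at $h$ multiplies $\ell^j$ by a factor $u>1$ if she stays, and by a factor $d<1$ if she leaves. Moreover,*
$$\frac ud>\max\Big\{t,\ \frac1t,\ \frac1{1-v}\Big\}.$$

**Proof.** Work under $\mathbf P_L(\cdot\mid A_h^j)$, and let $R=\Lambda_n^j/\ell^j(h)$, where $n$ is the stage of $h$. Then $\mathbf ER=1$, and
$$u=\mathbf E[R\mid R>t]>\max\{1,t\},\qquad d=\mathbf E[R\mid R\le t]<\min\{1,t\}.$$
This gives the first two bounds.

The variable $R$ is the product of $Z_n^j$ and an independent variable with mean one. By Jensen's inequality, $\mathbf E(1-R)^+=\mathbf E(R-1)^+\ge v$. In particular $\mathbf P(R>1)\le1-v$. If $t\le1$, then $d\le\mathbf E[R\mid R\le1]\le1-v$. If $t>1$, then $u\ge\mathbf E[R\mid R>1]\ge1+v/(1-v)$. ∎

### 4.3 What persistence reveals

We use the inequality of Harris (1960): a non-decreasing and a non-increasing function of independent real random variables have non-positive covariance.

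**Lemma 4.2.** *Let $h_0,\dots,h_t$ be successive histories, with $t\ge1$, at which $j$ is active. If $r^j(h_{t-1})\ge\beta\,\ell^j(h_0)$ with $\beta>0$, then*
$$\ell^j(h_t)/\ell^j(h_0)\ge\sqrt\beta\,\rho^{-t}.$$

**Proof.** Let $n$ be the stage of $h_0$, and condition throughout on $A_{h_0}^j$. Under either type, the variables $\Lambda_{n-1}^j,Z_n^j,\dots,Z_{n+t-1}^j$ are independent. Their likelihood ratio is $R=\Lambda_{n+t-1}^j/\ell^j(h_0)$.

The event $S$ that $j$ stays in at $h_0,\dots,h_{t-1}$ is increasing in these variables, and $R>\beta$ on $S$. Hence
$$\frac{\ell^j(h_0)}{\ell^j(h_t)}=\mathbf E_H[R^{-1}\mid S]\le\beta^{-1/2}\,\mathbf E_H[R^{-1/2}\mid S]\le\beta^{-1/2}\,\mathbf E_HR^{-1/2},$$
by Harris's inequality. Finally, $\mathbf E_HR^{-1/2}=\mathbf E_LR^{1/2}\le\rho^t$. ∎

## 5 Best replies

### 5.1 Proof of Theorem 2.1

The proof is a single-crossing argument in the manner of Karlin and Rubin (1956). It applies because the payoff of a rule has the sign of $\mu^i(\theta^i)$, however its duration varies with $\theta$.

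After translating the parameter and tilting $\nu^i$, we may assume that $\theta_*^i=0$. Fix $n\ge1$ and let $S_n=\sum_{k<n}T^i(X_k^i)$. The set of $s$ for which
$$\int(1+|\mu^i(\theta^i)|)\,e^{\theta^is-n\psi^i(\theta^i)}\,\mathbf P(d\theta)<\infty$$
is an interval. By **G1**, it contains $S_n$ almost surely. We restrict $s$ to this interval.

Fix $h$ with $\mathbf P(\mathbf h_n=h)>0$. The laws of finitely many payoffs under different types are equivalent, so $\mathbf P_\theta(\mathbf h_n=h)>0$ for every $\theta$. Given $h$ and past payoffs with $S_n=s$, the law of $\Theta$ is proportional to $e^{\theta^is}\lambda_h(d\theta)$, where
$$\lambda_h(d\theta)=e^{-n\psi^i(\theta^i)}\,\mathbf P_\theta(\mathbf h_n=h)\,\mathbf P(d\theta).$$
The optimal payoff from staying in is therefore a positive multiple of
$$U_h(s)=\sup_\sigma\int\mu^i(\theta^i)\,e^{\theta^is}D_\theta(\sigma)\,\lambda_h(d\theta).$$

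Let $s'>s$. By **G2**, the function $\mu^i(\theta^i)(e^{\theta^is'}-e^{\theta^is})$ is non-negative, and it is positive when $\theta^i>0$. Since $D_\theta(\sigma)\ge1$,
$$U_h(s')-U_h(s)\ge\int\mu^i(\theta^i)\big(e^{\theta^is'}-e^{\theta^is}\big)\lambda_h(d\theta)>0.$$
Thus $U_h$ is strictly increasing. By **G1**, $S_n$ has no atom, so $U_h(S_n)\ne0$ almost surely.

We now use a standard fact on optimal stopping (Neveu 1972, Chapter VI). When discounted payoffs are absolutely summable in $L^1$, a stopping time is optimal if and only if, almost surely, it continues when the optimal payoff from staying in is positive and stops when that payoff is negative. So every best reply drops out at $h$ exactly when $U_h(S_n)\le0$.

It remains to note that $p_n^i$ is a strictly increasing function of $S_n$. Indeed, when $S_n=s$,
$$\frac{p_n^i}{1-p_n^i}=\frac{\int_{\theta^i>0}e^{\theta^is-n\psi^i(\theta^i)}\mathbf P(d\theta)}{\int_{\theta^i\le0}e^{\theta^is-n\psi^i(\theta^i)}\mathbf P(d\theta)},$$
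with a strictly increasing numerator and a non-increasing denominator. ∎

### 5.2 Simple bounds

From now on we work in the two-type model. If player $i$ has odds $x$ at $h$, her optimal payoff from staying in is a positive multiple of
$$W_h^i(x)=\sup_\sigma\,\{xD_H(\sigma)-D_L(\sigma)\}.$$
This function has slopes between $1$ and $1/(1-\delta)$, and
$$x-1\le W_h^i(x)\le\frac{x}{1-\delta}-1.\tag{2}$$
Its unique zero, the *critical odds*, is
$$c^i(h)=\inf_\sigma D_L(\sigma)/D_H(\sigma).\tag{3}$$
Let $h'$ be the random successor of $h$ when $i$ stays in, and let $Y(h')$ be the likelihood ratio of her opponents' decisions at $h$. With $Z$ the likelihood ratio of her next payoff, dynamic programming gives
$$W_h^i(x)=x-1+\delta\,\mathbf E_L\big[W_{h'}^i(xZY(h'))^+\big].\tag{4}$$

Let $c^*$ be the critical odds of a lone player, and put $C=1/(1-\delta\rho)$. The first two inequalities below are essentially in RSV.

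**Lemma 5.1.** *One has $1-\delta\le c^i(h)\le c^*\le(1-\delta)C\le1$. In addition, $c^*\ge\big(1+v/(1-\delta)\big)^{-1}$.*

**Proof.** The first inequality follows from (3). The second holds because a player may ignore her opponents.

For the third, we use the Sparre Andersen–Spitzer identity (Feller 1971, XII.7). For any random walk $(S_k)$ started at zero,
$$\sum_{k\ge0}\delta^k\,\mathbf P(S_1>0,\dots,S_k>0)=\exp\sum_{k\ge1}\frac{\delta^k}{k}\mathbf P(S_k>0).$$
Apply it to $S_k=\ln\Lambda_k$, and take $\sigma=\inf\{k\ge1:\Lambda_k\le1\}$. Since
$$\mathbf P_H(\Lambda_k>1)-\mathbf P_L(\Lambda_k>1)=1-\mathbf E_L\min\{1,\Lambda_k\}\ge1-\rho^k,$$
we get
$$c^*\le\frac{D_L(\sigma)}{D_H(\sigma)}\le\exp\Big(-\sum_{k\ge1}\frac{\delta^k(1-\rho^k)}k\Big)=(1-\delta)C.$$

Finally, a lone player has $W(x)^+\le(x-c^*)^+/(1-\delta)$. Equation (4) at $x=c^*$ then yields $1-c^*\le c^*v/(1-\delta)$. ∎

Consider an equilibrium with entry, and a history $h$ of positive probability. By (1), each active player uses the threshold
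$$r^i(h)=\frac{c^i(h)}{x_0\prod_{j\ne i}\ell^j(h)}=\frac{c^i(h)\,\ell^i(h)}{y(h)}\in(0,\infty).\tag{5}$$
By **A4**, all successors of $h$ then have positive probability. By induction, (5) holds at all histories, and Section 4 applies.

### 5.3 Locating symmetric equilibria

In this subsection we identify histories that have the same number of exits at each stage. Let $\gamma=(\gamma(h))_h$ have coordinates in $[1-\delta,1]$. It defines a symmetric profile in which all players enter, and drop out at $h$ when their odds are at most $\gamma(h)$. The thresholds are obtained recursively from (5), with $\gamma$ in place of $c^i$. Let $c_\gamma(h)$ be the critical odds against this profile.

**Lemma 5.2.** *Let $\Gamma=\prod_hI_h$, where each $I_h\subset[1-\delta,1]$ is a non-empty compact interval. Suppose that for every $\gamma\in\Gamma$, one has $c_\gamma\in\Gamma$ and entering is optimal against $\gamma$. Then some $\gamma\in\Gamma$ satisfies $c_\gamma=\gamma$ and defines a symmetric equilibrium with entry.*

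**Proof.** The variables $\Lambda_n^j$ have no atom. By induction on the stage, the thresholds and the probabilities $\mathbf P_\theta(A_h^j)$ are therefore positive continuous functions of $\gamma$, for the product topology.

Hence the conditional law of any finite number of future public decisions is continuous in $\gamma$. By discounting, $D_\theta(\sigma)$ is continuous in $\gamma$, uniformly in $\sigma$. By (3), the map $\gamma\mapsto c_\gamma$ is continuous. It maps the compact convex set $\Gamma$ into itself, so it has a fixed point by the Schauder–Tychonoff theorem. At a fixed point, every player uses a best reply. ∎

## 6 Qualitative features

We now prove Theorem 2.2. The first lemma is the delayed-observation argument of RSV (2004, Proposition 6.1, Steps 1–3), written for $N$ players.

**Lemma 6.1.** $W_h^i(x)\le\mathbf E_L\big[W_{h'}^i(xY(h'))\big]$.

**Proof.** Let $\sigma$ be a rule at $h$. At a successor $h'$, define a rule $\sigma_{h'}$ by applying $\sigma$ to the payoffs received from $h'$ on, and to the public decisions made from $h$ on. This is feasible, since it uses public information with a delay of one stage.

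Given the type, own payoffs are i.i.d. and independent of the public decisions. Hence $D_\theta(\sigma)=\mathbf E_\theta[D_\theta(\sigma_{h'})]$, and
$$xD_H(\sigma)-D_L(\sigma)=\mathbf E_L\big[xY(h')D_H(\sigma_{h'})-D_L(\sigma_{h'})\big].$$
The integrand is at most $W^i_{h'}(xY(h'))$. ∎

Fix an equilibrium with entry. Write $g^j(h)$ for the ratio $u/d$ of Lemma 4.1.

**Lemma 6.2.** *A history $h$ is regular if exactly two players are active, or if $g^j(h)>C$ for every active $j$.*

**Proof.** Let $h'\ne h^+$ be a successor at which $i$ is active, and let $E$ be the set of players who have just left. By (5),
$$\frac{r^i(h')}{r^i(h^+)}=\frac{c^i(h')}{c^i(h^+)}\prod_{j\in E}g^j(h).$$
With two active players, $i$ is alone at $h'$, so $c^i(h')=c^*\ge c^i(h^+)$. In the other case, $c^i(h')/c^i(h^+)\ge1/C$ by Lemma 5.1. Either way, $r^i(h')>r^i(h^+)$.

Now take $x=x_0\,r^i(h^+)\prod_{j\ne i}\ell^j(h)$. Then $W_{h'}^i(xY(h'))$ is zero for $h'=h^+$, and negative for the other successors, which have positive probability. Lemma 6.1 gives $W_h^i(x)<0$. This means that $r^i(h^+)<r^i(h)$. ∎

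**Proof of Q2.** If $\delta\rho\le v$, then $g^j(h)>1/(1-v)\ge C$ by Lemma 4.1. Both claims now follow from Lemma 6.2. ∎

**Proof of Q3.** If $h$ is irregular, some active $j$ has $g^j(h)\le C$. By (5), the number $t$ in Lemma 4.1 equals $c^j(h)/y(h)$, so $1/C<c^j(h)/y(h)<C$. Lemma 5.1 then gives
$$\frac{1-\delta}{C}<y(h)<(1-\delta)C^2.\tag{6}$$
Public odds increase as long as nobody leaves. At a history without exit, $y(h)\ge x_0\ge(1-\delta)C^2$, which rules out (6). ∎

**Proof of Q1.** Let $h_0,\dots,h_t$ satisfy $h_{k+1}=h_k^+$, with $t\ge1$. Suppose that $h_0$ and $h_t$ are both irregular. By **Q2**, at least three players are active. For each active $j$, (5) and (6) give
$$\frac{r^j(h_{t-1})}{\ell^j(h_0)}\ge\frac{c^j(h_{t-1})}{y(h_{t-1})}\ge\frac{1-\delta}{y(h_t)}>C^{-2}.$$
By Lemma 4.2, $\ell^j(h_t)/\ell^j(h_0)\ge C^{-1}\rho^{-t}$. Apply this to three active players. The ratios of the other players are at least one. Using (6) at both ends, we obtain
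$$\big(C^{-1}\rho^{-t}\big)^3\le\frac{y(h_t)}{y(h_0)}<C^3.$$
Thus $\rho^{-t}<C^2$, that is, $t<\tau$. ∎

## 7 The number of equilibria

### 7.1 Proof of U1

If $p_0\ge\pi^*$, entering is optimal against every profile. Lemma 5.2, with $I_h=[1-\delta,1]$, then gives existence.

Consider two equilibria with entry. Let $d_n$ be the largest absolute difference between their values of $\ln r^i(h)$, over players and histories of stage $n$. Put $s_n=d_1+\dots+d_n$, $s_0=0$, and $\alpha=2K(N-1)$. The two log-densities of $\ln Z$ differ by the identity function, so $K\ge1/2$ and $\alpha\ge1$. The hypothesis reads $14\alpha\delta<1$.

Let $h$ be a history of stage $n$. The event $A_h^j$ is defined by inequalities between $\ln\Lambda_k^j$ and log-thresholds, for stages $k<n$. Translating each $\ln\Lambda_k^j$ by the difference $e_k$ between the two log-thresholds maps one version of this event onto the other. It shifts the increment $\ln Z_k^j$ by $e_k-e_{k-1}$, where $e_0=0$. By smoothness, the two values of $\ln\mathbf P_\theta(A_h^j)$ differ by at most $2Ks_{n-1}$.

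The two values of $\ln\prod_{j\ne i}\mathbf P_\theta(A_h^j)$ thus differ by at most $\alpha s_{n-1}$. This has two consequences.

- The two values of $\ln\prod_{j\ne i}\ell^j(h)$ differ by at most $2\alpha s_{n-1}$.
- The two laws of $\mathbf h_{n+t}$ given $h$ and $\theta$ have log-ratio at most $2\alpha s_{n+t-1}$ in absolute value. Their total variation distance obeys the same bound.

Since $D_\theta\ge1$, the second point and (3) show that the two values of $\ln c^i(h)$ differ by at most $4\alpha\sum_{t\ge1}\delta^ts_{n+t-1}$. By Lemma 5.1 they also differ by at most $\ln C$. From (5),
$$s_n\le(1+2\alpha)s_{n-1}+\min\Big\{\ln C,\ 4\alpha\sum_{t\ge1}\delta^ts_{n+t-1}\Big\}.$$

Let $q=2(1+2\alpha)$ and $\|s\|=\sup_nq^{-n}s_n$. The first term in the minimum shows that $\|s\|$ is finite. Since $\delta q\le6\alpha\delta<3/7$, the second gives
$$\|s\|\le\Big(\frac12+\frac{4\alpha\delta}{1-\delta q}\Big)\|s\|.$$
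As $4\alpha\delta<2/7$, the factor is less than one. Hence $\|s\|=0$. ∎

### 7.2 A family of payoff distributions

Our examples are obtained by smoothing a discrete signal. Under $\mathbf P_L$, let the *label* $\zeta\ge0$ take finitely many values and have mean one. Let the *noise* $G$ be independent of $\zeta$, with density $\frac12e^{-|g|}$. For $\eta\in(0,1)$, set
$$Z=\big(\eta+(1-\eta)\zeta\big)(1-\eta^2)\,e^{\eta G}.\tag{7}$$
Then $\mathbf E_LZ=1$. Under $\mathbf P_H$, let $(\zeta,G)$ have density $Z$ with respect to its law under $\mathbf P_L$. Let the payoff be $X=\ln Z$.

The likelihood ratio of $X$ is $Z$. Jensen's inequality gives **A2**, and **A1**, **A3**, **A4** are immediate. The game is $(1+1/\eta)$-smooth. Any value of $x_0$ can be obtained by a suitable choice of $p_0$.

### 7.3 Proof of U2

For $s\in[0,1]$, put $z_s=1-\delta(2-s)/9$. Under $\mathbf P_L$, let $\zeta$ take the values $0$ and $2+\delta/6$ with probability $1/3$ each. Let it take each value $z_{(k-1/2)/J}$, for $k=1,\dots,J$, with probability $1/(3J)$. Its mean is one. Use (7) with $\eta=\delta/B$, where $B\ge1$. Take $x_0=c^*$, so that $p_0=\pi^*$ and entering is always optimal.

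By (2), (4) and Lemma 5.1, critical odds satisfy
$$c=1-\delta\,\mathbf E_L(ZY-1)^++O(\delta^2).\tag{8}$$
In $L^1(\mathbf P_L)$, the variable $Z$ is within $O(\delta)$ of a variable that is uniform on $\{0,1,2\}$. Taking $Y=1$ gives $x_0=1-\delta/3+O(\delta^2)$.

Fix $s\in\{0,1/J,\dots,1\}$. At the history $h$ of stage 1, let
$$I_h=x_0\cdot\Big[z_s-\frac\delta{36J},\ z_s+\frac\delta{36J}\Big],$$
and let $I_h=[1-\delta,1]$ elsewhere. For $\gamma\in\Gamma$, the stage-1 threshold $\gamma(h)/x_0$ lies at distance at least $\delta/(36J)$ from every value of $\zeta$. So when $|G|\le B/(40J)$ and $\delta$ is small, the opponent leaves at stage 1 if and only if $\zeta<z_s$.

Write $\omega=\delta+e^{-B/(40J)}$. The opponent leaves with probability $(1+s)/3+O(\omega)$ under $L$, and $s/3+O(\omega)$ under $H$. Hence
$$\mathbf E_L(ZY-1)^+=\frac19\sum_{z=0}^2\Big[\big(z(3-s)-(2-s)\big)^++\big(zs-1-s\big)^+\Big]+O(\omega)=\frac{5-s}9+O(\omega).$$
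By (8), $c_\gamma(h)/x_0=z_s+O(\delta\omega)$, with an absolute constant.

For $B$ large and $\delta$ small, it follows that $c_\gamma\in\Gamma$, and Lemma 5.2 provides a symmetric equilibrium with entry. The $J+1$ values of $s$ give disjoint ranges for the stage-1 threshold. Since $Z$ has full support, these equilibria are distinct. ∎

## 8 Concluding remarks

An exit lowers the beliefs of the remaining players, and it changes what they expect to learn later. With two players both effects discourage staying. With more players, the second effect may go the other way and dominate. Lemma 5.1 bounds it by the factor $C$, and this confines irregular behavior to the range (6) of public odds.

Two questions remain open. We do not know whether the logarithm in **Q1** is needed. Nor do we know whether every game with $p_0\ge\pi^*$ has at least one equilibrium with entry whose cut-offs never rise between exits.

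## Appendix: Proof of Theorem 2.3

### A.1 The game

Let $m=N-1\ge2$. Choose $\varepsilon$ small, depending only on $N$, with $1/\varepsilon$ an integer. Set
$$b=\varepsilon^{-2},\quad M=Jb,\quad \Delta=\varepsilon^6/J,\quad \delta=1-\Delta,\quad M'=\lceil\varepsilon^{-1/2}/\Delta\rceil,\quad w=\lfloor\varepsilon^{-3/4}\rfloor.$$
Note that $M\Delta=\varepsilon^4$. Constants in $O(\cdot)$ depend only on $N$.

We use (7) with the following labels. The parameter $\eta$ is chosen last, and is small given $\varepsilon$ and $J$.

| Label | $\zeta$ | Probability under $L$ | Probability under $H$ as $\eta\to0$ |
|---|---|---|---|
| breakdown | $0$ | $\Delta$ | $0$ |
| warning | $1-\varepsilon$ | $4\Delta$ | $4(1-\varepsilon)\Delta$ |
| normal | $z$ | $1-5\Delta$ | $1-4(1-\varepsilon)\Delta$ |

Here $z=(1-4(1-\varepsilon)\Delta)/(1-5\Delta)\in[1+\Delta,1+2\Delta]$.

Let $\hat x$ be the zero of the affine function
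$$\varphi(x)=x-1+m\big(4(1-\varepsilon)x-5/N\big).$$
Take $x_0=(1+\varepsilon/2)\hat x$, and let $\mathcal X=[(1-\varepsilon)\hat x,(1+\varepsilon)\hat x]$. As $\varepsilon\to0$, $\hat x$ tends to $\frac{6m+1}{N(4m+1)}$, which lies between $\frac{13}{9N}$ and $\frac{13}{27}$. For small $\varepsilon$, therefore,
$$x<0.485\quad\text{and}\quad\tfrac45(1-\varepsilon)x>1.15/N\qquad\text{for all }x\in\mathcal X.\tag{9}$$

Let $\emptyset_k$ be the history without exit at stage $k$. For $1\le k<M$, let $h_k$ be its successor with exactly one exit. We apply Lemma 5.2 with the following intervals.

- *Calm histories* are the $\emptyset_k$ with $1\le k<M$. There, $I_h=[(1-\varepsilon/4)\hat x,(1+\varepsilon/4)\hat x]$.
- *Panic histories* are $\emptyset_M$ and the $h_k$ with $b\mid k$. There, $I_h=[0.49,1]$.
- *Recovery histories* are the $h_k$ with $b\nmid k$, and their continuations without further exit. For those of stage at most $M'$, $I_h=[1-\delta,1.1/N]$.
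- In all other cases, $I_h=[1-\delta,1]$.

Fix $\gamma\in\Gamma$. All estimates below are uniform in $\gamma$.

### A.2 The induced play

Call a player's noise *typical* if $|G|\le\eta^{-1/2}$ for each of her first $2M'$ payoffs. As $\eta\to0$, this has probability tending to one under both types, and it forces each $Z$ to be uniformly close to its label.

**Lemma A.1.** *For $\eta$ small, an active player with typical noise behaves as follows.*

1. *At a calm history, she leaves if and only if her last label is not normal.*
2. *At a panic history, she leaves.*
3. *At a recovery history of stage at most $2M'$, she leaves if her last label is a breakdown. She stays if she has had no breakdown and at most $w$ warnings.*

**Proof.** Suppose that the first claim holds before stage $k\le M$. Then $\ell^j(\emptyset_k)\to z^{k-1}$, and the first $k-1$ labels of the player are normal. Since $z^{NM}=1+O(\varepsilon^4)$, her odds at $\emptyset_k$ tend to $x_0(1+O(\varepsilon^4))\zeta$, where $\zeta$ is her last label. This is above the calm interval if $\zeta=z$, and below it otherwise. The first claim follows by induction.

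At a panic history, her odds are likewise at most $x_0(1+O(\varepsilon^4))<0.49$. This gives the second claim.

At a recovery history of stage $n\le2M'$, the player who left at stage $k$ has $\ell^j\to\frac45(1-\varepsilon)z^{k-1}$. Active players have $\ell^j\ge1$. With no breakdown and at most $w$ warnings, the product of a player's labels is at least $(1-\varepsilon)^wz^{n-w}$. By (9), her odds exceed $(1.12/N)(1+\Delta)^n$. This exceeds $1.1/N$ always, and exceeds 1 when $n>M'$, so she stays.

In particular, each $\mathbf P_L(A_h^j)$ is bounded away from zero as $\eta\to0$, so each $\ell^j(h)$ is bounded. After a breakdown, her odds therefore tend to zero. ∎

As $\eta\to0$, the law of the first $2M'$ labels and noises converges in total variation to one in which labels follow the table and noises are uninformative. The histories of Lemma A.1 have probabilities bounded away from zero under both types. Conditional probabilities up to stage $2M'$ may thus be computed under the limit law, as if Lemma A.1 held surely. The resulting errors vanish with $\eta$, uniformly over rules, and we absorb them in the $O(\cdot)$ terms.

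### A.3 Panic and recovery

At a panic history, all opponents leave with probability tending to one under both types. By (3), $c_\gamma(h)-c^*\to0$. Since $v\to(1+4\varepsilon)\Delta$, Lemma 5.1 gives $c^*\ge1/(2+5\varepsilon)$. Hence $c_\gamma(h)\in[0.49,1]$.

**Lemma A.2.** *At a recovery history $h$ of stage at most $M'$, one has $c_\gamma(h)\le1.1/N$. If $h=h_k$, then*
$$\Delta W_h(x)=x-1/N+O(\varepsilon^4)\qquad\text{for }x\in[1.1/N,1].$$

**Proof.** One has $\delta^{M'}=O(\varepsilon^4)$. Under either type, a player has more than $w$ warnings among $2M'$ labels with probability at most
$$2^{-w}(1+4\Delta)^{2M'}=O(\varepsilon^4).\tag{10}$$
Since $M\Delta=\varepsilon^4$, it follows that $\mathbf P_H(A_h^j)=1-O(\varepsilon^4)$ for every active $j$.

*Lower bound.* Consider the rule that leaves after an own breakdown, recognized by $Z<1/2$, or after the next exit. By (10) and Lemma A.1, $\Delta D_H\ge1-O(\varepsilon^4)$. Under $L$, for $t\le M'$, the event $\{\sigma>t\}$ requires that none of $mt$ fresh labels be a breakdown. So $\Delta D_L\le a+O(\varepsilon^4)$, where
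$$a=\frac{\Delta}{1-(1-\Delta)^N}=\frac1N+O(\Delta).$$
This gives the bound on $c_\gamma(h)$ and the lower bound on $W_h$.

*Upper bound.* At $h_k$, the first $k$ labels of the active players are known to be normal. Give the player more information. Show her all noises and, after each stage, a batch of $m$ labels: her own new label, and the latest label of each of the other $m-1$ players. She can then reconstruct all decisions.

Let $\beta$ be the index of the first batch containing a breakdown, and let $R_t$ be the likelihood ratio of the first $t$ batches. For any rule $\sigma$ using this information,
$$\Delta D_H(\sigma)=1-\mathbf E_L[\delta^\sigma R_\sigma;\,\sigma<\beta],$$
$$\Delta D_L(\sigma)\ge\Delta D_L(\sigma\wedge\beta)=a-a\,\mathbf E_L[\delta^\sigma;\,\sigma<\beta].$$
The last equality uses the fact that $\beta$ is geometric. Therefore
$$\Delta\big(xD_H(\sigma)-D_L(\sigma)\big)\le x-a+\mathbf E_L\big[\delta^\sigma(a-xR_\sigma);\,\sigma<\beta\big].$$
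If $\sigma<\beta$, $\sigma\le M'$, and nobody has more than $w$ warnings, then $xR_\sigma\ge(1.1/N)(1-\varepsilon)^{mw}>a$. By (10) and the bound on $\delta^{M'}$, the last expectation is at most $O(\varepsilon^4)$. ∎

### A.4 Calm histories

Write $W_k=W_{\emptyset_k}$, so that $W_0(x_0)$ is the value of entering. Set $\varphi_k=\varphi$ if $b\nmid k$, and $\varphi_k(x)=x-1$ if $b\mid k$.

**Lemma A.3.** *There is a constant $B$, depending only on $N$, such that for $0\le k<M$ and $x\in\mathcal X$,*
$$W_k(x)\ge\varphi_k(x)-B\varepsilon^4+(1-B\Delta)\,W_{k+1}(x)^+,\tag{11}$$
$$W_k(x)\le\varphi_k(x)+B\varepsilon^4+W_{k+1}\big((1+B\Delta)x\big)^+.\tag{12}$$

**Proof.** Split the expectation in (4) into three events.

*Nobody leaves, and the player has typical noise and no breakdown.* Then $ZY\le1+O(\Delta)$. With probability $1-O(\Delta)$ this event occurs with a normal own label, in which case $ZY\ge1$. This accounts for the last terms of (11) and (12).

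*Exactly one opponent leaves, and the player has typical noise and a normal label.* This is impossible for $k=0$. For $k\ge1$, it has $\mathbf P_L$-probability $5m\Delta(1+O(\Delta))$, and the new odds are $\frac45(1-\varepsilon)x+O(\Delta)$. By (9), they lie between $1.1/N$ and $0.49$. If $b\mid k$, the new history is a panic history and the contribution is zero. Otherwise, by Lemma A.2, it is
$$m\big(4(1-\varepsilon)x-5/N\big)+O(\varepsilon^4).$$

*The remaining event $E$.* It has $\mathbf P_H(E)=O(\Delta^2)$. By (2), it contributes between $0$ and $\mathbf E_L[xZY;E]/\Delta=x\,\mathbf P_H(E)/\Delta=O(\Delta)$. ∎

We now locate $c_k:=c_\gamma(\emptyset_k)$. Recall that $\varphi$ has slope between $1$ and $4N$, and that $W_M<0$ on $\mathcal X$.

**(i) One has $c_k>\hat x-\varepsilon^3$ for all $k\le M$.** Put $\xi_k=(\hat x-\varepsilon^3)(1+B\Delta)^k=\hat x-\varepsilon^3+O(\varepsilon^4)$. Then $\varphi_k(\xi_k)+B\varepsilon^4<0$. Backward induction in (12) gives $W_k(\xi_k)<0$.

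**(ii) If $k<M$ and $b\nmid k$, then $c_k<\hat x+\varepsilon^3$.** Indeed, (11) gives $W_k(\hat x+\varepsilon^3)\ge\varepsilon^3-B\varepsilon^4>0$.

**(iii) If $k\le M$ and $b\mid k$, then $c_k>\hat x+3\varepsilon^3$.** Put $\xi_k=(\hat x+3\varepsilon^3)(1+B\Delta)^k$. We show by backward induction over multiples of $b$ that $W_k(\xi_k)<0$. This holds for $k=M$. If it holds at $k+b$, then $b-1$ applications of (12) give $W_{k+1}(\xi_{k+1})^+=O(b\varepsilon^3)=O(\varepsilon)$. One more application gives $W_k(\xi_k)\le\xi_k-1+O(\varepsilon)<0$.

**(iv) If $0\le k<M$ and $b\mid k$, then $c_k<(1+\varepsilon/4)\hat x$.** At $x=(1+\varepsilon/4)\hat x$, one has $\varphi(x)-B\varepsilon^4\ge\varepsilon\hat x/5$. Applying (11) $b-1$ times gives
$$W_{k+1}(x)\ge(b-1)(1-B\Delta)^b\,\varepsilon\hat x/5\ge2$$
for small $\varepsilon$. One more application gives $W_k(x)>0$.

By (i)–(iv) and Section A.3, $c_\gamma\in\Gamma$. By (iv) with $k=0$, entering is optimal. Lemma 5.2 therefore provides a symmetric equilibrium with entry.

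### A.5 The cut-offs rise

In this equilibrium, let $k\in\{b,2b,\dots,Jb\}$. By (ii) and (iii), $c_k/c_{k-1}\ge1+2\varepsilon^3$. From $\emptyset_{k-1}$ to $\emptyset_k$, the product $\prod_{j\ne i}\ell^j$ grows by a factor $1+O(\Delta)=1+O(\varepsilon^6)$. By (5), $r(\emptyset_k)>r(\emptyset_{k-1})$. The cut-off thus rises at $J$ distinct histories without exit.

Finally, as $\eta\to0$, $\rho$ tends to $\mathbf E_L\sqrt\zeta$, which is at most $\sqrt{1-\Delta}$ by the Cauchy–Schwarz inequality. For small $\eta$, one therefore has $1-\rho\ge\Delta/3$. Hence
$$J=\frac{\varepsilon^6}{\Delta}\ge\frac{\kappa}{1-\rho},$$
where $\kappa=\varepsilon^6/3$ depends only on $N$. ∎
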